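\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs,enumitem,mdframed}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\low}{\mu_{\mathrm{low}}}
\newcommand{\upp}{\mu_{\mathrm{up}}}
\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}~}
\setlist{itemsep=1pt}

\title{The Exact Density of Language Generation\\ from a Contaminated Curriculum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
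\maketitle

\begin{abstract}
In language generation in the limit, an algorithm reads examples from an unknown language $K$ in a countable collection and must eventually output only new strings of $K$. Its breadth is the lower density of its outputs in $K$. Mehrotra, Velegkas, Yu, and Zhou \cite{MVYZ25} showed that noise of vanishing rate can force this density to zero, and that a curriculum prevents the collapse. If the $n$-th example, when valid, is among the first $Mn$ strings of $K$, then density $(1-\eps)/(2M)$ can be guaranteed, and no density above $1/M$ can. They asked for the tight bound. We determine it for every $M>1$.
\begin{itemize}
\item \textbf{Deterministic Generation:} Density $\rho$ can be guaranteed if and only if $\rho<1/(M\min\{M,2\})$. For $M\ge2$, the guarantee of \cite{MVYZ25} therefore cannot be improved, not even by removing $\eps$. For $M<2$, the right value is $1/M^2$.
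\item \textbf{Randomized Generation:} Against oblivious adversaries, the optimal density is $(1-ze^{-z})/M$, where $z$ is the least number $z\ge1$ with $z/(e^z-1)\le1-1/M$. This curve has a phase transition at $M=(e-1)/(e-2)$. The lower bound comes from a curriculum that grows as a nearly critical branching process.
\end{itemize}
The same methods show when a curriculum helps on clean data. Even for a known language, it beats the worst-case density $1/2$ exactly when $M<2$, and the randomized worst-case density $1-1/e$ exactly when $M<(e-1)/(e-2)$.
\end{abstract}

\section{Introduction}

Kleinberg and Mullainathan \cite{KM24} modeled language generation as a game. An adversary picks a language $K$ from a known countable collection and lists its strings. After each example, a generator outputs a string that has not yet appeared. They proved that the generator can always arrange for all but finitely many of its outputs to lie in $K$, although identifying $K$ is in general impossible \cite{Gol67}.

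\paragraph{Generation with Density.}
A valid generator may still cover very little of $K$. Kleinberg and Wei \cite{KW25} measured coverage by the lower density of the outputs in $K$, with respect to a fixed ordering of all strings. For clean data in worst-case order, the optimal density is now known. It is $1/2$ for deterministic generators \cite{KW26} and $1-1/e$ for randomized ones \cite{CLSWZ26}.

\paragraph{Generation from a Contaminated Curriculum.}
These guarantees are fragile. Mehrotra, Velegkas, Yu, and Zhou \cite{MVYZ25} showed that a vanishing fraction of invalid examples can force density zero, already for two languages. They then proposed a model of curriculum learning, in which an \emph{$M$-bounded} adversary may not show a string of rank above $Mn$ in $K$ at time $n$. In this model, under vanishing noise and arbitrary omissions, they proved that the optimal density lies between $1/(2M)$ and $1/M$. Its value was left open \cite[Section~7.3]{MVYZ25}.

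\begin{mdframed}
\textbf{Question 1.} What is the best density that can be guaranteed against a contaminating $M$-bounded adversary?
\end{mdframed}

\noindent
The usual way to cost a generator a factor of two is to skip over its outputs. As observed in \cite{MVYZ25}, skipping also doubles $M$, so this argument gives nothing beyond $1/M$. It was thus unclear whether the factor of two is real. If it is, the result of \cite{CLSWZ26} suggests that part of it can be recovered with random choices.

\begin{mdframed}
\textbf{Question 2.} How much further can a randomized generator go?
\end{mdframed}

\paragraph{Roadmap.}
We answer both questions for every $M>1$. Sections~\ref{sec:informal} and~\ref{sec:overview} describe the answers and the ideas behind them. Section~\ref{sec:templates} develops one template for generators and one for adversaries, and Sections~\ref{sec:det}--\ref{sec:clean} apply them. All proofs are self-contained.

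\subsection{Informal Results}\label{sec:informal}

\subsubsection{Definitions}
The \emph{optimal density} of a setting is the supremum of the lower densities that can be guaranteed for every countable collection. Our answers involve two functions of $M>1$:
\begin{equation}\label{eq:values}
d(M)=\max\Big\{\frac12,\frac1M\Big\},\qquad r(M)=1-ze^{-z},\quad\text{where}\quad z=\min\Big\{\zeta\ge1:\frac{\zeta}{e^\zeta-1}\le1-\frac1M\Big\}.
\end{equation}
Let $M^\star=(e-1)/(e-2)\approx2.392$. Since $\zeta/(e^\zeta-1)$ is strictly decreasing, $r(M)=1-1/e$ for $M\ge M^\star$, and $r(M)>1-1/e$ for $M<M^\star$. Both $d(M)$ and $r(M)$ tend to $1$ as $M\to1$.

\subsubsection{Our Results}

\begin{inftheorem}[Deterministic Generation; Theorem~\ref{thm:det}]
Against $M$-bounded adversaries with $o(1)$-noise and arbitrary omissions, deterministic generators can guarantee lower density $\rho$ for all countable collections if and only if $\rho<d(M)/M$.
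\end{inftheorem}

\noindent
For $M\ge2$, these are exactly the densities obtained in \cite{MVYZ25}. Our generator does not need to know $M$. It also has upper density at least $(1-\eps)/M$, which matches the bound $1/M$ that \cite{MVYZ25} proved for that notion.

\begin{inftheorem}[Randomized Generation; Theorem~\ref{thm:rand}]
In the same setting, with an adversary that does not see the generator's random choices, the optimal density of randomized generators is $r(M)/M$.
\end{inftheorem}

\noindent
At $M=3/2$, for example, the earlier bounds were $1/3$ and $2/3$. The true values are $4/9$ without randomness and about $0.478$ with it. The two optimal densities do not change if the adversary may use only noise, or only omissions.

\begin{inftheorem}[Clean Data; Theorems~\ref{thm:known} and~\ref{thm:clean}]
Consider $M$-bounded enumerations with no contamination. If the language is known, the optimal density is $d(M)$ for deterministic generators and $r(M)$ for randomized ones. For countable collections, the optimal deterministic density is $\frac12+\frac1M\big(d(M)-\frac12\big)$.
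\end{inftheorem}

\noindent
In particular, the barriers $1/2$ and $1-1/e$ persist for $2$-bounded and $M^\star$-bounded enumerations respectively, and neither constant can be lowered for a known language. Moreover, for $1<M<2$, a deterministic generator pays a price for not knowing the language even on clean data. In worst-case order there is no such price \cite{KW26}. Table~\ref{tab} collects the values.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
& Deterministic & Randomized\\
\midrule
Known language, clean & $d(M)$ & $r(M)$\\
Countable collection, clean & $\frac12+\frac1M\big(d(M)-\frac12\big)$ & at most $r(M)$\\
Countable collection, contaminated & $d(M)/M$ & $r(M)/M$\\
\bottomrule
\end{tabular}
\caption{Optimal element-based lower density against $M$-bounded adversaries.}\label{tab}
\end{table}

\subsection{Technical Overview}\label{sec:overview}

\subsubsection*{Upper Bounds (Algorithms)}
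We first build, online, a single set $H$ that lies in $K$ up to finitely many strings and has density nearly $1/M$ in $K$. It is built so quickly that the generator can treat it as a known language. Always taking the least available element then collects a $d(M)$ fraction of $H$.

The randomized generator cuts $H$ into cells and mixes two moves. It \emph{follows} by taking a random string from the cell of the latest example. It \emph{leads} by taking a random string from a cell just beyond the adversary's reach. Following alone yields $1-1/e$, and leading alone yields $1/M$. The right mixture yields $r(M)$.

\subsubsection*{Lower Bounds}
\paragraph{Charging Both Factors.}
The adversary loses no speed by skipping outputs if it later returns to them. It first races the generator through $N$ strings of a sublanguage $A$, conceding about $d(M)N$ of them. It then shows the conceded strings, which lets it wait until time $N$. By then it may jump over nearly $(M-1)N$ strings of $K\setminus A$. The generator cannot output those strings, because the target might be $A$. Its density at the end of this gap is about $d(M)/M$.

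\paragraph{A Branching Curriculum.}
The standard instance against a randomized generator is a uniformly random ordering of a long prefix, which is not $M$-bounded. Our adversary works instead in rounds. In each round it opens all cells within reach and shows the open cells, in random order, up to a random depth. The race ends when this depth takes its largest possible value. We choose the law of the depth so that betting on an unopened cell never helps the generator. Every string shown lets the adversary open nearly $M$ further strings in the next round, so the cells form a branching process. With a parameter $\zeta\ge1$, the generator is held to a $1-\zeta e^{-\zeta}$ fraction, and the mean number of offspring is about $M\big(1-\zeta/(e^\zeta-1)\big)$. When this mean exceeds $1$, the expected length of the race is unbounded and the generator's head start is negligible. This is the source of the condition in \eqref{eq:values}.

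\subsection{Open Problems}
One entry of Table~\ref{tab} is only a bound. For $M\ge M^\star$ it matches the guarantee $1-1/e$ of \cite{CLSWZ26}, but for smaller $M$ we do not know the value. We also do not know whether the supremum $r(M)/M$ is attained, or what a randomized generator loses by not knowing $M$.

\section{Related Work}

\paragraph{Bounded Adversaries and Contamination.}
The model is due to \cite{MVYZ25}, which followed work on finite noise and on omissions \cite{RR25,BPZ26}. To our knowledge, the bounds $1/(2M)$ and $1/M$ were the best available in it. The first half of the proof of Lemma~\ref{lem:spine} adapts the set-based algorithm and the change-of-density argument of \cite[Section~7]{MVYZ25}. The device of confining a generator to a sparse sublanguage also comes from that paper. Other non-adversarial orders, namely best-case and canonical ones, are studied in \cite{PWZ26}. Rank-dependent deadlines for the generator are studied in \cite{GMDT26}.

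\paragraph{Optimal Density in Worst-Case Order.}
Kleinberg and Wei \cite{KW26} obtain the tight density $\alpha/2$ when the adversary lists, without noise and in any order, a subset of $K$ of lower density $\alpha$. For noise-free $M$-bounded streams this guarantees $1/(2M)$, but their impossibility result does not take $M$ into account. Cai, Li, Shen, Wang, and Zhang \cite{CLSWZ26} simplified that proof and found the randomized value $1-1/e$. We use two of their ideas. Our following move is their blockwise use of the Ranking algorithm \cite{KVV90}. In Theorem~\ref{thm:clean} we count examples that refute a candidate language, as in their analysis of switch losses.

\paragraph{Other Tools.}
A single full round of our randomized adversary is a cellwise form of the classical hard instance for online matching \cite{KVV90}. A related game, in which items must be collected before unknown deadlines, appears in \cite{BCD08}. The proof that $d(M)/M$ is not attained uses a variant of the locking sequences of \cite{BB75}.

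\section{Preliminaries and Model}

\paragraph{Notation.}
Strings are identified with $\N=\{1,2,\dots\}$, and a \emph{language} is an infinite subset of $\N$. We write $[m]=\{1,\dots,\lfloor m\rfloor\}$ and $u^+=\max\{u,0\}$. The set of the $\lfloor m\rfloor$ least elements of $L$ is $L[m]$. The \emph{rank} $\sigma(u,L)$ is the position of $u$ in $L$, and is $0$ if $u\notin L$. The lower and upper densities of $W$ in $L$ are
\[
\low(W,L)=\liminf_{m\to\infty}\frac{|W\cap L[m]|}{m},\qquad \upp(W,L)=\limsup_{m\to\infty}\frac{|W\cap L[m]|}{m}.
\]
A \emph{stream} is an infinite sequence $x_1,x_2,\dots$ of distinct strings, and $S_n=\{x_1,\dots,x_n\}$. Throughout, $M>1$ is a real number.

\begin{definition}[Bounded Streams; \cite{MVYZ25}]
A stream is \emph{$M$-bounded} for $K$ if $\sigma(x_n,K)\le Mn$ for all large $n$. It is \emph{$M$-admissible} for $K$ if also $|S_n\setminus K|=o(n)$. It is \emph{noise-free} if it lies in $K$, \emph{omission-free} if it contains $K$, and \emph{clean} if it is both.
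\end{definition}

\paragraph{Generators.}
At time $n$ the string $x_n$ is \emph{shown}, and then the generator outputs a string $w_n\notin S_n\cup\{w_1,\dots,w_{n-1}\}$. Let $W=\{w_1,w_2,\dots\}$. A string is \emph{available} as long as it has been neither shown nor output. It is \emph{lost} if it is shown while available.

The output $w_n$ is a function of $x_1,\dots,x_n$ and, for a randomized generator, of a random seed. The stream does not depend on the seed. As in \cite{MVYZ25}, the generator may use any information about the collection, and we impose no computational restrictions.

\begin{definition}[Density Guarantee]
A generator \emph{guarantees density $\rho$} for a collection $\cL$ on a class of streams if, for every $K\in\cL$ and every stream in that class for $K$, almost surely $W\setminus K$ is finite and $\low(W,K)\ge\rho$.
\end{definition}

\noindent
Our impossibility results for randomized generators bound $\E[\low(W,K)]$, so they also apply if the density is required only in expectation.

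\section{Algorithmic and Adversarial Templates}\label{sec:templates}

The two templates show that contamination costs exactly a factor of $M$ relative to the game on a known language.

\subsection{The Spine Sub-Routine}

Fix $\cL=\{L_1,L_2,\dots\}$, with repetitions if $\cL$ is finite. Choose integers $0=q_0<q_1<\cdots$ such that
\begin{equation}\label{eq:q}
|L_i\cap[q_n]|\ge n(q_{n-1}+n)\qquad\text{for all } i\le n.
\end{equation}

\begin{lemma}[Spine]\label{lem:spine}
For every $\eps\in(0,1)$, there is a deterministic rule that assigns to each stream a set $H$, its \emph{spine}, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $H\cap[q_n]$ depends only on $x_1,\dots,x_n$.
\item For every $M$, if the stream is $M$-admissible for $K\in\cL$, then $H\setminus K$ is finite and $\low(H,K)\ge(1-\eps)/M$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{hypothesis} is a triple $(i,B,s)$ with $i,s\in\N$ and rational $B\ge1$. It is \emph{alive} at time $n$ if
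\[
|S_\ell\setminus L_i|\le2^{-i}\eps\ell+s\quad\text{and}\quad\sigma(x_\ell,L_i)\le B\ell+s\qquad\text{for all }\ell\le n,
\]
and \emph{true} if it is always alive. For a finite set $E$ of hypotheses, let $\Cl(E)$ be the intersection of their languages, with $\Cl(\emptyset)=\N$. Fix an enumeration of all hypotheses. At time $n$, list those among the first $n$ that are alive. Let $E_n$ be the longest initial segment $E$ of this list such that
\begin{equation}\label{eq:dense}
|\Cl(E)\cap L_i[m]|\ge(1-\eps)m/B-n\qquad\text{for all }(i,B,s)\in E\text{ and }m\in\N.
\end{equation}
Define
\[
H=\bigcup_{n\ge1}\ \Cl(E_n)\cap(q_{n-1},q_{n+1}].
\]
Only the first $n$ terms meet $[q_n]$, which gives (a).

Let $E$ be a fixed finite set of true hypotheses. A union bound over its distinct indices $i$ gives $|\Cl(E)\cap S_\ell|\ge(1-\eps)\ell-O(1)$. For $(i,B,s)\in E$, $m\ge s$, and $\ell=\lfloor(m-s)/B\rfloor$, the set $\Cl(E)\cap S_\ell$ lies in $L_i[m]$. Hence $E$ satisfies \eqref{eq:dense} for all large $n$.

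Now let the stream be $M$-admissible for $K=L_{i^\star}$, and let $B\ge M$ be rational. Then $(i^\star,B,s)$ is true for some $s$. For large $n$, the true hypotheses up to and including this one form an initial segment of the list. By the previous paragraph they belong to $E_n$. So $\Cl(E_n)\subseteq K$ for large $n$, and $H\setminus K$ is finite.

Finally, suppose that the $m$-th element of $K$ lies in $(q_n,q_{n+1}]$, with $n$ large. Then $m\ge n(q_{n-1}+n)$ by \eqref{eq:q}, and \eqref{eq:dense} gives
\[
|H\cap K[m]|\ge\frac{1-\eps}{B}\,m-n-q_{n-1}\ge\Big(\frac{1-\eps}{B}-\frac1n\Big)m.
\]
Letting $m\to\infty$ and then $B\downarrow M$ proves (b).
\end{proof}

\paragraph{Using the Spine.}
Let the stream be $M$-admissible for $K$. Since $H\setminus K$ is finite, there is a constant $c$ such that
\begin{equation}\label{eq:spine}
\sigma(x_n,H)\le Mn+c\quad\text{for all }n,\qquad\text{and}\qquad\low(W,K)\ge\frac{1-\eps}{M}\,\low(W,H)\quad\text{for all }W.
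\end{equation}
Our generators apply their rules to the known part $H\cap[q_n]$. If a rule cannot be carried out there, they output the least available string. The rules involve only $H[O(n)]$, whereas $|H\cap[q_n]|=\Omega(n^2)$ by \eqref{eq:q} and Lemma~\ref{lem:spine}. So from some time $n_0$ on, which does not depend on the seed, they behave as if all of $H$ were known.

\subsection{The Phase-and-Gap Adversary}\label{sec:adv}

Fix a language $A=\{a_1<a_2<\cdots\}$, called the \emph{core}. A \emph{$t$-history} is a sequence of at most $2t$ distinct strings whose core strings are exactly $a_1,\dots,a_t$. A \emph{$(B,\theta)$-phase} continues it with $a_{y_{t+1}},\dots,a_{y_N}$, where $N=\theta t$, the indices $y_n$ form a permutation of $\{t+1,\dots,N\}$, and $y_n\le Bn$ for all $n$. \emph{Step $n$} of the phase consists of showing $a_{y_n}$ and the output that follows. The \emph{yield} of the phase is $|W\cap A[N]|$. It is determined when the phase ends, since all of $A[N]$ has then been shown.

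\begin{definition}[Forcible Value]\label{def:force}
A number $v$ is \emph{forcible} against a class of generators if, for every $\eps>0$, there are a rational $B\in(1,M)$, an integer $Q$, and a finite set $\Theta$ of rationals greater than $1$ with the following property. For every core, every generator in the class, every multiple $t$ of $Q$, and every $t$-history, some $(B,\theta)$-phase with $\theta\in\Theta$ has expected yield at most $(v+\eps)\theta t$.
\end{definition}

\paragraph{Staged Streams.}
Fix a generator and $\eps,B,Q,\Theta$ as above, and put $t_i=i!$. A \emph{staged stream} begins with a $t_{i_0}$-history for a large $i_0$, by default $a_1,\dots,a_{t_{i_0}}$. Each stage $i\ge i_0$ has three parts.
\begin{enumerate}
\item Play a $(B,\theta_i)$-phase from Definition~\ref{def:force}. Its yield $Y_i$ satisfies $\E[Y_i]\le(v+\eps)\theta_it_i$.
\item Show $O(t_i)$ \emph{extra} strings outside $A$, by default none.
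\item Show $a_y$ for $\theta_it_i<y\le t_{i+1}$, in increasing order.
\end{enumerate}
There are $o(t_i)$ extra strings before stage $i$. So for large $i_0$, every stage starts from a $t_i$-history, $Q$ divides $t_i$, and $\theta_it_i<t_{i+1}$. The $n$-th core string to be shown appears at time $n$ or later. Hence every staged stream is $M$-bounded for $A$.

\paragraph{The Hard Collection.}
Take the core $A=\{n^3:n\in\N\}$. For rationals $\theta>1$ and $\gamma>0$, put $N_i=\lfloor\theta t_i\rfloor$ and define
\[
\Gamma_i=\{N_i^3+j:1\le j\le\gamma N_i\},\qquad K_{\theta,\gamma}=A\cup\bigcup_{i\ge1}\Gamma_i.
\]
Let $\cL^\star$ be the countable collection of all languages $K_{\theta,\gamma}$ and all languages $A\cup F$ with $F$ finite.

For large $i$ we have $N_i=\theta t_i$, the \emph{gap} $\Gamma_i$ lies strictly between $a_{N_i}$ and $a_{N_i+1}$, and the earlier gaps have total size $o(t_i)$. So the $j$-th string of $\Gamma_i$ has rank $N_i+j+o(t_i)$ in $K_{\theta,\gamma}$, and
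\begin{equation}\label{eq:rank}
\sigma(a_y,K_{\theta,\gamma})=y+\gamma N_i\,\ind[y>N_i]+o(t_i)\qquad\text{for }t_i<y\le t_{i+1}.
\end{equation}
We will use two consequences for staged streams.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} Let $i$ be large and $\theta_i\le\theta$. The strings in part~1 of stage $i$ obey the $M$-bound for $K_{\theta,\gamma}$, since step $n$ shows a string of rank at most $Bn+o(t_i)$. If $\gamma<M-1$, so do the strings in part~3, since $a_y$ has rank at most $(1+\gamma)y+o(t_i)$.
\item\label{S2} Suppose that $W\setminus A$ is finite and $\theta_i=\theta$ infinitely often. Looking at the prefixes that end with $\Gamma_i$ gives
\[
\low(W,K_{\theta,\gamma})\le\liminf_{i:\,\theta_i=\theta}\frac{Y_i}{(1+\gamma)\theta t_i}.
\]
\end{enumerate}

\begin{lemma}[From Phases to Density]\label{lem:amp}
Let $v$ be forcible against a class of generators. Fix a generator in the class and $\delta>0$.
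\begin{enumerate}[label=(\alph*)]
\item Every language $K$ has a clean $M$-bounded stream with $\E[\low(W,K)]\le v+\delta$.
\item Suppose that the generator guarantees density $0$ for $\cL^\star$ on $M$-admissible streams. Then some $K\in\cL^\star$ has an $M$-admissible stream with $\E[\low(W,K)]\le v/M+\delta$.
\end{enumerate}
Part (b) remains true if both its hypothesis and its conclusion are restricted to noise-free streams, or both to omission-free streams.
\end{lemma}

\begin{proof}
For (a), use the staged stream with core $K$ and $\eps=\delta$. Then $\low(W,K)\le\liminf_iY_i/(\theta_it_i)$, and Fatou's lemma gives the bound.

For (b), choose $\eps>0$ and a rational $\gamma\in(0,M-1)$ with $(v+\eps)/(1+\gamma)\le v/M+\delta$. Use the staged stream with core $A$. It is clean and $M$-bounded for $A$, so $W\setminus A$ is almost surely finite. Let $\theta$ be the largest element of $\Theta$ that equals $\theta_i$ infinitely often. Then $\theta_i\le\theta$ for all large $i$. By \ref{S1}, the stream is noise-free and $M$-admissible for $K=K_{\theta,\gamma}$. By \ref{S2} and Fatou's lemma, $\E[\low(W,K)]\le(v+\eps)/(1+\gamma)$.

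For the omission-free version, give each stage one extra string: the least unshown element of $\bigcup_{\theta'\in\Theta}K_{\theta',\gamma}\setminus A$. For large $i$, this set has at least $i$ elements below $a_{t_i}$. So the extra string of stage $i$ has rank at most $t_i+o(t_i)$ in $K$ and obeys the $M$-bound. The stream is now omission-free and $M$-admissible for both $A$ and $K$. The rest of the argument is unchanged.
\end{proof}

\section{Deterministic Generation under Contamination}\label{sec:det}

\begin{theorem}\label{thm:det}
Let $M>1$.
\begin{enumerate}[label=(\alph*)]
\item For every countable $\cL$ and $\eps\in(0,1)$, there is a deterministic generator, independent of $M$, that guarantees density $(1-\eps)d(M)/M$ on $M$-admissible streams. On these streams it also has $\upp(W,K)\ge(1-\eps)/M$.
\item No deterministic generator guarantees density $d(M)/M$ for $\cL^\star$ on $M$-admissible streams. None guarantees more than $d(M)/M$ on the noise-free ones, or on the omission-free ones.
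\end{enumerate}
\end{theorem}

\subsection{Generation with Optimal Density}

\begin{proof}[Proof of Theorem~\ref{thm:det}(a)]
The generator outputs the least available element of the spine $H$. From time $n_0$ on, its outputs increase and lie in $H$. So $W\setminus K$ is finite.

\paragraph{Lower Density.}
At most $2n-1$ strings are unavailable when $w_n$ is chosen, so $\sigma(w_n,H)\le2n$ for $n\ge n_0$. We claim that also $\sigma(w_n,H)\le Mn+c'$ for all $n$, where $c'\ge c+1$ is large enough to cover the times up to $n_0$. By \eqref{eq:spine} and induction, every string that is unavailable when $w_n$ is chosen has rank at most $Mn+c'-1$ in $H$. The element of rank $\lfloor Mn+c'\rfloor$ is therefore available, which proves the claim. Hence $\low(W,H)\ge d(M)$, and \eqref{eq:spine} gives the guarantee.

\paragraph{Upper Density.}
If $\sigma(w_n,K)\le M(n+1)$ infinitely often, then $\upp(W,K)\ge1/M$ because the outputs increase. Otherwise, for all large $n$, the output $w_n$ exceeds all earlier outputs and all of $S_{n+1}\cap H$. Then $w_{n+1}$ is the successor of $w_n$ in $H$. So $H\setminus W$ is finite, and $\upp(W,K)\ge(1-\eps)/M$.
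\end{proof}

\subsection{Lower Bound}

\begin{lemma}\label{lem:detphase}
The value $d(M)$ is forcible against deterministic generators, with $|\Theta|=1$.
\end{lemma}

\begin{proof}
Choose a rational $B\in(1,M)$ with $d(B)\le d(M)+\eps/2$, an integer $\theta\ge\max\{2,4/\eps\}$, and $Q=1$. Let $N=\theta t$. At step $n$, show an available element of $A[\min\{Bn,N\}]$ if there is one. Otherwise call the step \emph{idle} and show the least unshown core string, whose rank is at most $n$. Since the generator is deterministic, this defines a fixed $(B,\theta)$-phase.

We show that the yield is at most $d(B)N+2t$, which is at most $(d(M)+\eps)N$. Let $T$ be the last step whose output lies in $A[N]$. If there is no such step, the yield is at most $2t$. Every non-idle step causes the loss of an element of $A[N]$ and produces one output. So if no step up to $T$ is idle, the yield is at most $2t+N/2$.

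Otherwise, let $u\le T$ be the last idle step up to $T$. The output of step $T$ was still available at the start of step $u$. Hence $Bu<N$, and all of $A[Bu]$ was unavailable at that point. There are at most $u+t$ outputs through step $u$. In steps $u+1,\dots,T$, the generator gets at most half of $A[N]\setminus A[Bu]$. The yield is therefore at most
\[
t+\frac12+\Big(u+\frac{N-Bu}{2}\Big).
\]
The term in parentheses is linear in $u\in[0,N/B]$, with endpoint values $N/2$ and $N/B$. So it is at most $d(B)N$.
\end{proof}

\noindent
To rule out the value $d(M)/M$ itself, we show that a generator that tolerates all vanishing noise must, after some history, ignore a small constant rate of noise. The adversary uses the ignored examples to wait longer and cross a wider gap.

\begin{proof}[Proof of Theorem~\ref{thm:det}(b)]
The second sentence follows from Lemmas~\ref{lem:amp} and~\ref{lem:detphase}. For the first, fix a deterministic generator for which $W\setminus A$ is finite on every stream that is $M$-admissible for $A$. Call a finite sequence of distinct strings \emph{legal} if $\sigma(x_n,A)\le Mn$ at each of its positions. Its \emph{noise rate} is the fraction of its strings outside $A$. Appending the least unshown core string preserves legality and does not raise the noise rate.

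\paragraph{1. A Locking History.}
We claim that there are $\delta>0$ and a nonempty legal sequence $\tau$ of noise rate at most $\delta$ with the following property. Along every legal extension of $\tau$ whose noise rate stays at most $\delta$, all new outputs lie in $A$.

Suppose not. Start from the sequence $(a_1)$ and do the following for $j=1,2,\dots$. Append least unshown core strings until the noise rate is at most $1/j$. Then extend legally, keeping the rate at most $1/j$, until a new output falls outside $A$. The resulting stream is $M$-admissible for $A$, and $W\setminus A$ is infinite. This contradiction proves the claim.

\paragraph{2. The Stream.}
Put $\beta=\min\{\delta/2,M-1\}$. Choose a rational $\gamma$ with $M<1+\gamma<M(1+\beta)$, and then $\eps>0$ with
\[
\frac{d(M)+\eps}{1+\gamma}<\frac{d(M)}{M}.
\]
Take $\Theta=\{\theta\}$ from Lemma~\ref{lem:detphase}, and let $K=K_{\theta,\gamma}$. Extend $\tau$ by least unshown core strings to a $t_{i_0}$-history. Continue with the staged stream whose extra strings in stage $i$ are the first $\lfloor\beta N_i\rfloor$ strings of $\Gamma_i$, in order. These exist because $\beta<\gamma$. Every prefix of the stream is legal, and the noise rate during stage $i$ is at most $\beta+o(1)$. For large $i_0$ the rate thus stays at most $\delta$ after $\tau$, so $W\setminus A$ is finite.

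\paragraph{3. Admissibility for $K$.}
Only strings of $\tau$ can lie outside $K$. Consider a large stage $i$. Part~1 obeys the $M$-bound by \ref{S1}. The $j$-th extra string has rank $N_i+j+o(t_i)$ and appears at time at least $N_i+j$. In part~3, the string $a_y$ has rank $y+\gamma N_i+o(t_i)$ and appears at time at least $y+\beta N_i-1$. Since $y>N_i$,
\[
M(y+\beta N_i)-(y+\gamma N_i)\ge\big(M(1+\beta)-1-\gamma\big)N_i=\Omega(t_i).
\]
So the stream is $M$-admissible for $K$. By \ref{S2}, $\low(W,K)\le(d(M)+\eps)/(1+\gamma)<d(M)/M$.
\end{proof}

\section{Randomized Generation under Contamination}\label{sec:rand}

\begin{theorem}\label{thm:rand}
Let $M>1$.
\begin{enumerate}[label=(\alph*)]
\item For every countable $\cL$ and $\rho<r(M)/M$, there is a randomized generator that guarantees density $\rho$ on $M$-admissible streams.
\item No randomized generator guarantees more than $r(M)/M$ for $\cL^\star$ on $M$-admissible streams, even on the noise-free ones alone or the omission-free ones alone.
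\end{enumerate}
\end{theorem}

\subsection{Generation with Optimal Density}

Let $z$ be as in \eqref{eq:values}. Put $\lambda_0=(M-1)/(Mz-1)\in(0,1]$ and $p_0=(1-\lambda_0)/M$. Then $1-p_0=\lambda_0z$, and
\begin{equation}\label{eq:integral}
\int_0^1(1-p_0+\lambda_0\ln u)^+\,du=\lambda_0(z-1+e^{-z})=ze^{-z}=1-r(M).
\end{equation}
The middle equality is clear if $z=1$. If $z>1$, then $1-1/M=z/(e^z-1)$, and substituting this into $\lambda_0=(1-1/M)/(z-1/M)$ gives $\lambda_0=ze^{-z}/(z-1+e^{-z})$.

\paragraph{Pseudocode.}
Algorithm~\ref{alg} takes a small $\eta\in(0,1)$ and a large integer $D$. It uses the probabilities $\lambda=(1-\eta)\lambda_0$ and $\kappa=(1-\eta)(1-\lambda_0)$, so that $\lambda+\kappa+\eta=1$. For $M\ge M^\star$ we have $\kappa=0$, and the generator never leads.

\begin{algorithm}[ht]
\caption{Lead and Follow}\label{alg}
\begin{algorithmic}[1]
\State Split the spine $H$ into \emph{cells} $1,2,\dots$ of $D$ consecutive elements each.
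\State Give each cell an independent, uniformly random preference order.
\For{$n=1,2,\dots$}
\State Receive $x_n$ and independently choose one of three move types.
\State \emph{Follow} (probability $\lambda$): if $x_n\in H$, select the cell of $x_n$.
\State \emph{Lead} (probability $\kappa$): select cell $\lceil(M+\eta)n/D\rceil$.
\State \emph{Clean up} (probability $\eta$): select no cell.
\State If a selected cell has an available element, output its most preferred one.
\State Otherwise, output the least available element of $H$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.}
Write $p=\kappa/(M+\eta)$. Up to rounding, this is the expected fraction of a cell that is taken by leading.

\begin{lemma}\label{lem:harvest}
Fix a language $H$ and a stream with $\sigma(x_n,H)\le Mn+c$ for all $n$. If a generator runs Algorithm~\ref{alg} from a fixed time $n_0$ on, then almost surely
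\[
\low(W,H)\ge1-\int_0^1(1-p+\lambda\ln u)^+\,du-\frac5{\sqrt D}.
\]
\end{lemma}

\begin{proof}
Almost surely there are infinitely many clean-up moves, so every element of $H$ is eventually output or lost. It suffices to bound the losses.

The \emph{lead times} of cell $j$ are the integers $n$ with $(j-1)D<(M+\eta)n\le jD$. Their number is at most $D$ and is within $1$ of $D/(M+\eta)$. No element of the cell is shown before time $((j-1)D-c)/M$. So for all large $j$, the lead times come after $n_0$ and before the first showing. We ignore the finitely many other cells.

\paragraph{1. Isolating a Cell.}
The \emph{isolated process} of a cell has the same showings, the same preference order, and the same lead and follow moves that select the cell. It ignores all other outputs. The real set of available elements of the cell is always contained in the isolated one. Indeed, showings and additional outputs preserve this containment. So does a move that selects the cell: if the most preferred element of the larger set lies in the smaller set, it is also most preferred there. Hence the real losses are at most the isolated losses.

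If some elements of the cell are never shown, we show them at the end of the isolated process in a fixed order, each with a fresh independent move type. This can only add losses. Let $X_j$ be the resulting number of losses in cell $j$.

\paragraph{2. Expected Loss.}
Let $u_1,\dots,u_D$ be the order in which the cell is shown. Let $\alpha_i$ be the number of available elements just before $u_i$ is shown, and put $f_i=\alpha_i/(D-i+1)$. Let $I_i$ indicate that $u_i$ is lost, and let $F_i$ indicate that the next move is a follow. Then $\alpha_{i+1}=(\alpha_i-I_i-F_i)^+$. Since $D-\alpha_1$ is binomial, $\E|f_1-(1-p)|\le2/\sqrt D$.

Condition on $\alpha_1$ and on $(I_\ell,F_\ell)_{\ell<i}$. Permuting $u_i,\dots,u_D$ in the preference order does not change these data. So the available elements form a uniformly random $\alpha_i$-subset of $\{u_i,\dots,u_D\}$. Thus $I_i$ and $F_i$ are conditionally independent with means $f_i$ and $\lambda$. For $i<D$, the variables
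\[
\xi_i=\frac{(f_i-I_i)+(\lambda-F_i)}{D-i}
\]
are therefore martingale differences with $\E[\xi_i^2]\le\frac12(D-i)^{-2}$. Whenever $\alpha_{i+1}>0$, we have $f_{i+1}=f_i-\lambda/(D-i)+\xi_i$.

Put $m=D-i+1$ and note that $\sum_{\ell<i}1/(D-\ell)\ge\ln(D/m)$. If $\alpha_i>0$, the recursion holds at all earlier indices, and otherwise $f_i=0$. In both cases
\[
f_i\le\Big(1-p+\lambda\ln\frac mD\Big)^++|f_1-(1-p)|+\Big|\sum_{\ell<i}\xi_\ell\Big|.
\]
The last term has expectation at most $m^{-1/2}$. The first is nondecreasing in $m$ and at most $1$. Summing over $m\in[D]$ gives
\[
\E[X_j]=\sum_{i=1}^D\E[f_i]\le D\int_0^1(1-p+\lambda\ln u)^+\,du+1+4\sqrt D.
\]

\paragraph{3. Concentration.}
Apart from randomness private to its cell, $X_j$ depends on the move types at no more than $2D$ times. Each time matters to at most two cells. So $X_j$ is correlated with at most $2D$ of the other variables, and $\operatorname{Var}(\sum_{j\le J}X_j)=O(J)$. By Chebyshev's inequality and the Borel--Cantelli lemma, $\frac1J\sum_{j\le J}(X_j-\E[X_j])\to0$ almost surely along the squares $J$. As $0\le X_j\le D$, the convergence holds along all $J$. The lemma follows.
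\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}(a)]
Run Algorithm~\ref{alg} on the spine. All outputs from time $n_0$ on lie in $H$, so $W\setminus K$ is finite. The spine depends only on the stream, so Lemma~\ref{lem:harvest} applies. By \eqref{eq:integral}, its bound tends to $r(M)$ as $\eta\to0$ and $D\to\infty$. Now apply \eqref{eq:spine} with a small $\eps$.
\end{proof}

\subsection{Lower Bound via a Branching Curriculum}

Theorem~\ref{thm:rand}(b) follows from Lemma~\ref{lem:amp}(b) and the next lemma.

\begin{lemma}\label{lem:randphase}
The value $r(M)$ is forcible against randomized generators.
\end{lemma}

\begin{proof}
We construct a random phase, independent of the generator's seed, whose endpoint $N$ and yield $Y$ satisfy $\E[Y-(r(M)+\eps)N]\le0$. Some realization of this phase then meets Definition~\ref{def:force}.

\paragraph{1. Parameters.}
Choose $\zeta>z$ with $1-\zeta e^{-\zeta}<r(M)+\eps/2$. Since $\zeta>z$, there is a rational $B\in(1,M)$ with $B\big(1-\zeta/(e^\zeta-1)\big)>1$. For a large integer $D$, put
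\[
k=\lfloor(1-e^{-\zeta})D\rfloor,\qquad\varphi(h)=\frac{k-h}{D-h},\qquad\pi_h=\frac{\varphi(h)}{\varphi(0)}\qquad(0\le h\le k).
\]
The function $\varphi$ is strictly decreasing, and $\pi_k=0$. As $D\to\infty$,
\[
\frac1D\sum_{h=0}^{k-1}\varphi(h)\ \longrightarrow\ \int_0^{1-e^{-\zeta}}\Big(1-\frac{e^{-\zeta}}{1-s}\Big)ds=1-e^{-\zeta}-\zeta e^{-\zeta}.
\]
The quantities $V$ and $R$ below therefore tend to $1-\zeta e^{-\zeta}$ and $B\big(1-\zeta/(e^\zeta-1)\big)$. Fix $D$ so large that
\begin{equation}\label{eq:VR}
V:=\frac1D\Big(D-k+\sum_{h=0}^{k-1}\varphi(h)\Big)\le r(M)+\frac\eps2\qquad\text{and}\qquad R:=\frac BD\sum_{h=1}^k\pi_h>1.
\end{equation}
Let $Z_1,Z_2,\dots$ be independent \emph{depths} in $[k]$ with $\Pr[Z_j\ge h]=(1-\pi_1)/(1-\pi_h)$ for $h\in[k]$. This is a valid law, since the right side equals $1$ at $h=1$ and decreases in $h$. It has $\Pr[Z_j=k]=1-\pi_1$, and so
\begin{equation}\label{eq:hazard}
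\Pr[Z_j<k\mid Z_j\ge h]=\pi_h\qquad\text{for all }h\in[k].
\end{equation}

\paragraph{2. The Phase.}
Split $a_{t+1},a_{t+2},\dots$ into cells of $D$ consecutive core strings. Give each cell a uniformly random order, independently of the other cells and of the depths. The first $k$ strings in this order are \emph{early} and the rest are \emph{late}. To \emph{visit} a cell is to show its next string. The \emph{height} of a cell is the number of visits it has received. Round $j=1,2,\dots$ is as follows.
\begin{enumerate}[label=(\roman*)]
\item Open the next $b_j$ cells. Here $b_1=(B-1)t/D$, and for $j>1$, $b_j$ is $B/D$ times the number of visits in round $j-1$.
\item For $h=1,\dots,Z_j$, perform \emph{sweep $h$}: visit every open cell of height $h-1$, from left to right.
\item If $Z_j=k$, show the remaining strings of all open cells and end the phase.
\end{enumerate}
Throughout sweep $h$, every open cell has height at least $h-1$. Every cell that is opened receives exactly one visit in a sweep numbered $h$, for each $h\in[k]$. The strings shown in (iii) are all late.

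In round $j$, the open cells end at rank $t+D(b_1+\dots+b_j)$ of $A$. This equals $B$ times the number of core strings shown before the round. So the requirement $y_n\le Bn$ holds. We truncate the process and make the $b_j$ integral in the next step.

\paragraph{3. Growth.}
Set $b_j=0$ if round $j$ does not occur. A cell opened in round $i$ receives its $h$-th visit in the first round $j\ge i$ with $Z_j\ge h$. Hence
\begin{equation}\label{eq:branch}
b_{j+1}=\frac BD\sum_{i\le j}b_i\sum_{h=1}^k\ind\big[Z_i,\dots,Z_{j-1}<h\le Z_j<k\big].
\end{equation}
For now, read \eqref{eq:branch} as defining rational random variables. The ratio $b_i/t$ is a function of $Z_1,\dots,Z_{i-1}$ alone, so $b_i$ is independent of the indicators that multiply it. By \eqref{eq:hazard},
\[
\sum_{j\ge i}\Pr\big[Z_i,\dots,Z_{j-1}<h\le Z_j<k\big]=\frac{\Pr[h\le Z_1<k]}{\Pr[Z_1\ge h]}=\pi_h.
\]
Thus $\Sigma=\sum_{j\ge1}\E[b_j]$ satisfies $\Sigma=b_1+R\Sigma$ in $[0,\infty]$. Since $R>1$ and $b_1>0$, we get $\Sigma=\infty$. Choose $J$, independent of $t$, with $D\sum_{j\le J}\E[b_j]\ge4t/\eps$.

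Now replace $Z_J$ by $k$. The phase then ends by round $J$, and $b_1,\dots,b_J$ are unchanged. Let $Q=(gD)^J$, where $g$ is the denominator of $B$. If $Q$ divides $t$, induction on \eqref{eq:branch} shows that $b_j$ is an integer multiple of $(gD)^{J-j}$ for $j\le J$. So the phase is well defined. It opens $C=b_1+\dots+b_J$ cells and ends at $N=t+DC$. The ratio $N/t$ lies in a finite set $\Theta$ of rationals greater than $1$ that does not depend on $t$, and
\begin{equation}\label{eq:long}
\E[N]\ge4t/\eps.
\end{equation}

\paragraph{4. Yield.}
Fix the generator's seed. Call an output during the phase a \emph{hit} if it is an early string of a cell that is eventually opened. There are at most $2t$ outputs before the phase, and the opened cells contain $(D-k)C$ late strings. So
\[
Y\le2t+(D-k)C+\#\{\text{hits}\}.
\]
A hit can occur only at a step of a sweep, since in (iii) all early strings of opened cells have already been shown.

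Condition on step $n$ belonging to sweep $h$ of round $j$, on $Z_1,\dots,Z_{j-1}$, and on the strings shown through step $n$. This determines the output $w$ of that step. About $Z_j,Z_{j+1},\dots$ it reveals only that $Z_j\ge h$. The unshown part of each cell is still uniformly ordered, independently of these depths. There are two ways for $w$ to be a hit.
\begin{itemize}
\item If $w$ lies in an open cell, that cell has some height $h'\in\{h-1,\dots,k\}$. Then $w$ is early with probability $\varphi(h')\le\varphi(h-1)$.
\item If $w$ lies in an unopened cell, it is early with probability $\varphi(0)$. Independently, its cell is opened later only if $Z_j<k$. This has probability at most $\pi_h$ by \eqref{eq:hazard}, and probability $0$ if $j=J$. So $w$ is a hit with probability at most $\varphi(0)\pi_h=\varphi(h)\le\varphi(h-1)$.
\end{itemize}
Thus a step in a sweep numbered $h$ produces a hit with conditional probability at most $\varphi(h-1)$. For each $h$, the phase has exactly $C$ such steps. Therefore $\E[\#\{\text{hits}\}]\le\E[C]\sum_{h=0}^{k-1}\varphi(h)$. By \eqref{eq:VR} and \eqref{eq:long},
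\[
\E[Y]\le2t+VD\,\E[C]\le(r(M)+\eps)\,\E[N].
\]
Averaging over the seed completes the proof.
\end{proof}

\section{Generation without Contamination}\label{sec:clean}

\subsection{A Known Language}

\begin{theorem}\label{thm:known}
Let $K$ be any language. The supremum of the densities that can be guaranteed for $\{K\}$ on clean $M$-bounded streams is $d(M)$ for deterministic generators and $r(M)$ for randomized ones.
\end{theorem}

\begin{proof}
For the guarantees, run the generators of Sections~\ref{sec:det} and~\ref{sec:rand} with $H=K$. For the converse, combine Lemma~\ref{lem:amp}(a) with Lemmas~\ref{lem:detphase} and~\ref{lem:randphase}.
\end{proof}

\subsection{Countable Collections}

On a clean stream, the adversary has to reveal the gaps eventually. The generator then gets half of each gap, but it cannot get there ahead of the adversary. This leads to a third value.

\begin{theorem}\label{thm:clean}
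The supremum of the densities that deterministic generators can guarantee for all countable collections on clean $M$-bounded streams is $\frac12+\frac1M\big(d(M)-\frac12\big)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:clean} (Algorithm)]
Let $H$ be the spine, and define
\[
P_n=\{u\in\N: u\in L_i\text{ for every }i\ge1\text{ with }q_i<u\text{ and }S_n\subseteq L_i\}.
\]
The generator outputs the least available element of $H\cup P_n$. If $K=L_{i^\star}$, then $P_n\setminus K\subseteq[q_{i^\star}]$ for all $n$. So all outputs lie in $K$ from some time $n_1\ge n_0$ on.

Call $x_{n+1}$ a \emph{surprise} if it is not in $P_n$. A surprise is the first example outside some $L_i$ with $q_i<x_{n+1}$. By \eqref{eq:q}, the set $K[m]$ contains $O(\sqrt m)$ surprises. For $n\ge n_1$,
\begin{equation}\label{eq:pair}
\text{if $x_{n+1}$ is lost and is not a surprise, then $w_n<x_{n+1}$.}
\end{equation}

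From now on, identify strings of $K$ with their ranks and disregard strings outside $K$. Choose $c$ such that $x_n\le Mn+c$ for all $n$ and all outputs through time $n_1$ are at most $c$. Fix $m\ge c$. Call a time $n\ge n_1$ \emph{spare} if $w_n\le m$ and $x_{n+1}$ is not lost. Every element of $[m]$ is either output or lost, so \eqref{eq:pair} gives
\begin{equation}\label{eq:spare}
2|W\cap[m]|-m\ge\#\{\text{spare times}\}-O(\sqrt m).
\end{equation}
For $M\ge2$ this is all we need, so let $M<2$.

Call a time $n$ \emph{slow} if all outputs through time $n$ are at most $\min\{m,M(n+1)+c\}$. The time $n_1$ is slow. Let $s$ be the last slow time. The outputs $w_{n_1},\dots,w_s$ and the lost strings among $x_1,\dots,x_{s+1}$ are distinct elements of $[M(s+1)+c]$. So there are at most $(M-1)s+O(1)$ such lost strings, and at least $(2-M)s-O(1)$ spare times up to $s$.

Next, take $h\in H$ with $M(s+1)+c<h\le m$. Let $n$ be the first time with $w_n\ge h$, so that $n>s$. If $h\le Mn+c$, then $n-1$ is slow, so $n=s+1$, contrary to the choice of $h$. Hence $h>Mn+c$. Thus $h$ is available when $w_n$ is chosen, and $w_n=h$. Since $n$ is not slow, $w_n>M(n+1)+c\ge x_{n+1}$. By \eqref{eq:pair}, the time $n$ is spare unless $x_{n+1}$ is a surprise in $[m]$. Different $h$ give different $n$. Altogether,
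\[
\#\{\text{spare times}\}\ge(2-M)s+\big(|H\cap[m]|-Ms\big)^+-O(\sqrt m)\ge\Big(\frac2M-1\Big)|H\cap[m]|-O(\sqrt m),
\]
where the last step uses $0\le2/M-1\le1$. By \eqref{eq:spare} and Lemma~\ref{lem:spine}, $\low(W,K)\ge\frac12+\frac{1-\eps}M\big(\frac1M-\frac12\big)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clean} (Lower Bound)]
Fix a deterministic generator that guarantees density $0$ for $\cL^\star$ on clean $M$-bounded streams. Fix $\eps>0$ and a rational $\gamma\in(0,M-1)$. Take $\Theta=\{\theta\}$ from Lemma~\ref{lem:detphase}, and let $K=K_{\theta,\gamma}$.

We build a staged stream. Call stage $i$ \emph{active} if no string of $\Gamma_i$ has been output by the end of its phase. Only active stages have extra strings. In such a stage, show available strings of $\Gamma_i$ as long as there are any, and then all unshown strings of $K$ up to $\max\Gamma_i$. These strings have rank at most $(1+\gamma)N_i+o(t_i)$ and appear after time $N_i$. Together with \ref{S1}, this shows that the stream is $M$-bounded for $K$, and hence for every sublanguage of $K$.

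Suppose that only finitely many stages are active. Then the stream is clean for some $A\cup F$ with $F$ finite, and yet $W$ meets $\Gamma_i$ for all large $i$. This contradicts the choice of the generator. So infinitely many stages are active, and the stream is clean for $K$. In an active stage, the generator gets at most half of $\Gamma_i$. Therefore
\[
\low(W,K)\le\frac{d(M)+\eps+\gamma/2}{1+\gamma}.
\]
As $\eps\to0$ and $\gamma\to M-1$, this tends to $\frac12+\frac1M\big(d(M)-\frac12\big)$.
\end{proof}

\end{document}
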